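# Linear Optimization Algorithms with Near-Optimal Speed under Unknown Constant Gradient Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear, possibly time-varying, first-order methods for smooth strongly convex minimization with condition number $\kappa$. Exact gradients arrive $r$ steps after they are requested, through an initially empty channel, and the constant $r$ is unknown. For known $r$, the optimal dimension-free rate is $\rho^{1/r}$, where $\rho=1-1/\sqrt\kappa$. We construct one linear method with rate $\rho^{1/(r+O(\log^7 2r))}$ for every $r\ge1$. The output of a second method never has a larger error than the initial point. For every $r$, it reaches relative accuracy $\varepsilon\le1/2$ in $O(r\sqrt\kappa\log(1/\varepsilon))$ steps. Time variation is necessary. If a finite-dimensional method of period $p$ converges for all $r\le R$, and $\kappa/p^2$ exceeds an absolute constant, then its rate at each of these delays is no better than $\exp(-O(p/(R\sqrt\kappa)))$.

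## I. INTRODUCTION

An optimization algorithm that runs over a network receives its gradients late, and the latency is often unknown at design time. The usual remedy is to tune for the largest plausible delay, which makes the method slow even when the actual delay is small. This paper asks whether a linear method has to pay that price.

Two lines of research bear on the question. The first concerns optimal methods for a known channel. Without delay, the Information-Theoretic Exact Method (ITEM) [2] attains the lower bound of Drori and Taylor [3], and the triple momentum method [4] has the same asymptotic rate. Arjevani, Shamir and Srebro [5] proved lower bounds for delayed gradients on quadratics. Accelerated methods for a given delay are available from convex synthesis [6] and in closed form [7]. Abdelsamed, Gramlich, Ebenbauer and Scherer [1] synthesize finite-horizon optimal methods within the class of linear time-varying systems. They solve one semidefinite program for each delay and horizon, and observe numerically that the optimal bounds form a staircase. All these designs for delayed gradients take the delay as an input.

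The second line concerns uncertain delays in feedback control. Time-invariant controllers have a limited delay margin on plants with poles in the open right half-plane [8]. Periodic controllers can overcome limitations of this kind [9], and Miller and Davison [10] use them to stabilize a linear plant for all delays up to a prescribed bound. That result gives stability. It does not give the best convergence rate for the delay that actually occurs.

This paper makes two contributions. First, we show that the family of designs in [1] can be replaced, at small cost, by a single design from the same class. Given a bound $R$ on the delay, a linear method can wait $R$ steps once and then reproduce the iterates of ITEM exactly, at a pace determined by the true delay (Theorem 1). Without any bound, the same rates remain achievable, and a second method is optimal up to a constant factor with no transient growth of its output (Theorem 2). Second, we prove that for large $\kappa$, a finite-dimensional periodic method needs a period of order $R$ to adapt to all delays up to $R$ (Theorem 3). Such a period also suffices (Corollary 1).

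A method that may branch on its data can read off $r$ from the first nonzero measurement. Our subject is the linear class used in [1], where all coefficients are fixed in advance.

Section II defines this class, and Section III proves the staircase bound and states the problem. Section IV contains the constructions and Section V the lower bound. Section VI concludes.

**Notation:** We write $\mathbb N=\{1,2,\dots\}$. Intervals of times and delays contain only integers. The norm is Euclidean, and $\mathbf 1\{\cdot\}$ denotes an indicator.

## II. CLASS OF OBJECTIVE FUNCTIONS AND ALGORITHMS

For $0<\mu<L$, let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions $f:\mathbb R^d\to\mathbb R$. The minimizer of $f$ is $z_\star$. We put $\kappa=L/\mu$ and $\rho=1-1/\sqrt\kappa$.

At time $t\ge0$, a method receives a measurement $m(t)$, queries a point $z(t)$ and outputs an estimate $y(t)$. For a delay $r\in\mathbb N$,

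$$m(t)=\nabla f(z(t-r))\quad(t\ge r),\qquad m(t)=0\quad(t<r).$$

Thus $r$ is the relative degree of [1], and $r=1$ is the ordinary gradient oracle.

**Definition 1.** A *linear method* with initial point $\xi$ has the form

$$z(t)=\xi+\sum_{j=1}^{t}K(t,j)\,m(j),\qquad y(t)=\xi+\sum_{j=1}^{t}H(t,j)\,m(j).$$

The scalar coefficients may depend on $\mu$ and $L$, but not on $f$, $\xi$, $d$ or the true delay. The method is *$p$-periodic* if $m\mapsto(z-\xi,y-\xi)$ has a finite-dimensional realization with $p$-periodic matrices and zero initial state. Time-invariant methods have $p=1$.

We describe methods through the *jumps* $\Delta(t)=m(t)-m(t-1)$. Any causal rule that forms prescribed linear combinations of jumps at prescribed times is a linear method.

**Definition 2.** A *reference method* is a linear method for $r=1$. We denote its queries by $x_n$, its outputs by $\hat x_n$ and its gradients by $g_n=\nabla f(x_n)$. With $\delta_0=g_0$ and $\delta_n=g_n-g_{n-1}$, it can be written as

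$$x_n-x_{n-1}=\sum_{k<n}h_{nk}\delta_k,\qquad \hat x_n=x_0+\sum_{k<n}o_{nk}\delta_k. \tag{1}$$

It *stops at* $x_N$ if $h_{nk}=0$ for all $n>N$.

**Example 1 (holding).** Query $x_n$ throughout $[nR,(n+1)R)$ and read $g_n=m((n+1)R)$. For every $r\le R$, this gives $y(\tau)=\hat x_{\lfloor\tau/R\rfloor}$. The method gains nothing when $r$ is small.

## III. PROBLEM FORMULATION

The terminal performance and the rate of a linear method at delay $r$ are

$$\gamma(r,\tau)=\sup_{d,\;f\in\mathcal S_{\mu,L},\;\xi\ne z_\star}\frac{\|y(\tau)-z_\star\|}{\|\xi-z_\star\|},\qquad \varrho(r)=\limsup_{\tau\to\infty}\gamma(r,\tau)^{1/\tau}.$$

Define $\gamma_\star(0)=1$ and

$$\gamma_\star(n+1)=\frac{(1-1/\kappa)\,\gamma_\star(n)}{1+\kappa^{-1/2}\sqrt{1-(1-1/\kappa)\gamma_\star(n)^2}}.$$

This is a rescaling of recursion (22) in [3]. It shows that $\gamma_\star$ decreases and that $\gamma_\star(n)\ge\rho^n$. We use two published facts.

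- ITEM is a reference method with $\|\hat x_n-z_\star\|\le\gamma_\star(n)\|x_0-z_\star\|$ for all $n$. Moreover, $\gamma_\star(n)\le\sqrt\kappa\rho^n$ [2, Theorem 3 and Section 2.3].
- For each $n$ there are $f\in\mathcal S_{\mu,L}$ with $z_\star\ne0$ and subspaces $\{0\}=E_0\subset\dots\subset E_n$ such that $\nabla f(E_k)\subset E_{k+1}$ for $k<n$ and $\operatorname{dist}(z_\star,E_n)\ge\gamma_\star(n)\|z_\star\|$. This is the construction behind [3, Corollary 4].

Combined with the counting argument of [5], they prove the staircase observed in [1].

**Lemma 1.** Every linear method satisfies $\gamma(r,\tau)\ge\gamma_\star(\lfloor\tau/r\rfloor)$, and hence $\varrho(r)\ge\rho^{1/r}$. For known $r$, both bounds are attained.

*Proof.* Take the function above with $n=\lfloor\tau/r\rfloor$, and let $\xi=0$. By induction, $m(t)$, $z(t)$ and $y(t)$ lie in $E_{\lfloor t/r\rfloor}$ for $t\le\tau$. This gives the lower bound. Example 1 with ITEM and $R=r$ attains it. ∎

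**Problem 1.** How close can one linear method come to the bounds of Lemma 1 for all delays simultaneously?

## IV. SYNTHESIS FOR UNKNOWN DELAYS

We superimpose many copies of a reference method. Each copy reads jumps only in its own time slots. The copy that matches the true delay makes all jumps arrive in its slots, so the other copies see zeros and stay at rest.

Suppose each delay $r$ had a private slot every $P(r)$ steps. This would require $\sum_r1/P(r)\le1$, which excludes $P(r)=O(r)$. We avoid the obstruction by letting $M^3$ delays share $2M^2$ slots per iteration. A slot reveals only two of the three base-$M$ digits of the delay, and the missing digit alternates.

### A. Emulation of a Reference Method

**Definition 3.** A *schedule* is a partition of $\mathbb N$ into blocks of delays. Each block has integers $r_0\ge0$ and $M\ge1$, and is contained in $[r_0,r_0+F)$, where $F=M^3$. It also has *windows*

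$$W_n=\{T_n+jM:\ 0\le j<2M^2\},\qquad n\in\mathbb N,$$

whose starting times satisfy

$$T_1\ge r_0+F,\qquad T_{n+1}\ge T_n+r_0+3F. \tag{2}$$

All windows of all blocks must be pairwise disjoint. We denote by $N(r,t)$ the number of windows of the block of $r$ that are contained in $[0,t]$.

From now on, $P$ is either of the functions

$$P_1(r)=24r,\qquad P_2(r)=r+40000\,(4+\log_2r)^7.$$

**Lemma 2.** There is a schedule with $N(r,t)\ge t/P(r)-3$ for all $r$ and $t$.

*Proof.* For $P_1$, use the blocks $[8^{j-1},8^j)$, $j\in\mathbb N$, with $r_0=0$, $M=2^j$ and $T_n=(3n-2)F+M/2$. The slots of block $j$ are odd multiples of $2^{j-1}$, so different blocks never collide. Since $W_n\subset(3(n-1)F,3nF)$ and $F\le8r$,

$$N(r,t)\ge\lfloor t/(3F)\rfloor\ge\lfloor t/(24r)\rfloor. \tag{3}$$

*See Appendix A for $P_2$.* ∎

Fix $R\in\mathbb N$. A method is *ready at $x$ at time $t_0\ge R$* if it has held $z=x$ on $[t_0-R,t_0]$ and has formed linear combinations $s_1,\dots,s_R$ of its measurements, called *seeds*, such that

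$$s_j=\mathbf 1\{j=r\}\,\nabla f(x)\qquad\text{whenever } r\le R.$$

**Lemma 3.** Fix a schedule, and assign to each block a reference method started at $x$. A method that is ready at $x$ at time $t_0$ has a linear continuation that reads only the seeds and the jumps after $t_0$. For $r\le R$ and $t\ge0$, it satisfies

$$y(t_0+t)=\hat x_{N(r,t)+1},$$

where the iterates are those of the reference method assigned to the block of $r$. If that method stops at $x_n$, then $m(t_0+t)=\nabla f(x_n)$ whenever $N(r,t)\ge n$.

*Proof.* Measure time from $t_0$, and use only the blocks that meet $[1,R]$. In a given block, write

$$r=r_0+aM^2+bM+c,\qquad a,b,c\in[0,M).$$

The slots of $W_n$ are enumerated without repetition by

$$\alpha_n(b,c)=T_n+cM^2+bM,\qquad \beta_n(a,c)=T_n+F+aM^2+cM.$$

Subtracting $r$ gives

$$\begin{aligned}\alpha_n(b,c)-r&=T_n-r_0+(c-a)M^2-c=:\alpha_n'(a,c),\\ \beta_n(a,c)-r&=T_n+F-r_0+(c-b)M-c=:\beta_n'(b,c).\end{aligned} \tag{4}$$

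The first time does not depend on $b$, and the second does not depend on $a$.

*The rule.* For $n\ge1$, each block stores the registers

$$u_n(a,c)=\Delta(\beta_n(a,c)),\qquad v_n(b,c)=\Delta(\alpha_n(b,c)).$$

It sets $v_0=0$, and $u_0(a,c)$ is the sum of the seeds $s_j$ over its delays $j\le R$ with first digit $a$ and last digit $c$. The increment $z(t)-z(t-1)$ is the sum of all steps due at time $t$. For every block, every $n\ge1$ and all digits, the steps of round $n$ are

$$\sum_{k<n}h_{nk}u_k(a,c)\ \text{ at time }\alpha_n'(a,c),\qquad \sum_{k<n}h_{nk}v_k(b,c)\ \text{ at time }\beta_n'(b,c). \tag{5}$$

By (4), these times exceed $T_n-r_0-F$. By (2), they are positive and, for $n\ge2$, later than all of $W_{n-1}$. The rule is therefore causal and linear. It does not involve the true delay.

*The closed loop.* Let the true delay be $r\le R$, with digits $(a,b,c)$. Call the registers $u_k(a,c)$ and $v_k(b,c)$ of its block *active*. We show by induction on time that all other registers vanish.

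This holds initially by the seed property. While it holds, $z$ can change only at the times $\alpha'_n(a,c)$ and $\beta'_n(b,c)$ of that block. Since $z$ was constant on $[-R,0]$, equation (4) shows that jumps can occur only at $\alpha_n(b,c)$ and $\beta_n(a,c)$. The windows are disjoint, so only active registers read these jumps. This completes the induction.

Next, the active registers satisfy $u_k+v_k=\delta_k$. This is true for $k=0$. Suppose it is true for all $k<n$. The two steps (5) occur at distinct times, after those of round $n-1$ and before those of round $n+1$. By (1), together they move $z$ from $x_{n-1}$ to $x_n$. The gradient at the intermediate point cancels in the sum of the two resulting jumps. Hence $u_n+v_n=g_n-g_{n-1}=\delta_n$. This also proves the last claim of the lemma.

*The output.* A block that has completed $N$ windows contributes $\sum_{k\le N}o_{N+1,k}\,\bar\delta_k$ to $y-x$, where $\bar\delta_k$ is the sum of all its registers with index $k$. Only the block of $r$ contributes, and (1) gives $y=\hat x_{N(r,t)+1}$. ∎

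### B. Delays with a Known Upper Bound

**Theorem 1.** For every $R\in\mathbb N$ there is a linear method with the following property. For all $r\le R$ and $\tau\ge0$, the output $y(\tau)$ is an ITEM iterate $\hat x_n$ with

$$n=n(r,\tau)\ge\frac{\tau-R}{P(r)}-2.$$

In particular, $\gamma(r,\tau)\le\gamma_\star(n)\le1$ and $\varrho(r)\le\rho^{1/P(r)}$.

*Proof.* Hold $z=\xi$ on $[0,R]$, and output $\xi$ before time $R$. Then $\Delta(j)=\mathbf 1\{j=r\}\nabla f(\xi)$ for $j\le R$, so the method is ready at $\xi$ at time $R$. Apply Lemmas 2 and 3 with ITEM in every block. ∎

The bound $R$ enters only through the initial wait. With a further factor of two in pace, the method can be made periodic.

**Corollary 1.** For every $R$ there is a periodic method, with period at most $48R$, such that $\varrho(r)\le\rho^{1/(48r)}$ for all $r\le R$.

*Proof.* Let $J$ be minimal with $R<8^J$, and put $p=6\cdot8^J$. Wait until $t_0=p/2$, and use the blocks $j\le J$ of the schedule for $P_1$. Each round, including its steps, lies within a half-period. Keep only the rounds in the second half of each period. A block then completes one round per $6F\le48r$ steps on average.

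Use the triple momentum method as the reference. It is time-invariant and finite-dimensional, and it has rate $\rho$ [4]. Each register sequence is therefore the input of a fixed finite-dimensional filter. Advance this filter at the start of each round, and form (5) and $y$ from its state.

Only the seeding is not yet periodic. In every period $k\ge0$, add $\Delta(kp+j)$, $1\le j\le R$, to the next input of the filter that receives $s_j$. For $k\ge1$ these jumps vanish, because they lie outside all windows. ∎

### C. Delays without an Upper Bound

Without a bound on $r$, the first gradient can arrive in any slot and excite a wrong copy. Seeds can still be recovered later, by repeating the earliest queries and subtracting the responses.

**Lemma 4.** Let $t_1\ge R$. Regardless of the earlier queries, set

$$\begin{aligned}z&=\xi&&\text{on }[t_1,t_1+2R],\\ z(t_1+2R+j)&=z(j)&&\text{for }0\le j<R,\\ z&=\xi&&\text{on }[t_1+3R,t_1+4R].\end{aligned}$$

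Then the method is ready at $\xi$ at time $t_1+4R$, with seeds $s_j=\Delta(j)-\Delta(t_1+2R+j)$. After $R+1$ further steps, it can be ready at any point $x$ it has computed.

*Proof.* For $r\le R$ and $0\le j\le R$,

$$m(t_1+2R+j)-m(j)=\mathbf 1\{j<r\}\nabla f(\xi).$$

Taking differences gives the seed property. Now hold $z=x$ on $[t_2,t_2+R]$, where $t_2=t_1+4R+1$. For $1\le j\le R$,

$$\Delta(t_2+j)=\mathbf 1\{j=r\}\big(\nabla f(x)-\nabla f(\xi)\big),$$

so $s_j+\Delta(t_2+j)$ are seeds for $x$. ∎

Transient growth poses a second difficulty. If $\tau/2<r\le\tau$, the only jump by time $\tau$ is $\Delta(r)=\nabla f(\xi)$. A method with $\gamma(r,\tau)\le1$ for all $r$ must therefore give each late jump an output coefficient of size at most $2/L$. ITEM uses coefficients of order $\sqrt\kappa/L$. The next lemma removes the large coefficients by encoding the answer in a single gradient.

**Lemma 5.** For every $s\in\mathbb N$ there is a reference method that stops at $x_N$, with $N\le12s\sqrt\kappa$, and satisfies

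$$\big\|x_0-\tfrac1L\nabla f(x_N)-z_\star\big\|\le3e^{-s}\|x_0-z_\star\|\qquad\text{for all } f\in\mathcal S_{\mu,L}.$$

*See Appendix B for a proof.*

**Theorem 2.**

(a) There is a linear method with $\varrho(r)\le\rho^{1/P(r)}$ for every $r\in\mathbb N$.

(b) There is a linear method such that, for every $r\in\mathbb N$ and $\tau\ge0$,

$$\gamma(r,\tau)\le\min\Big\{1,\ 9\exp\Big(-\frac{\tau}{10368\,r\sqrt\kappa}\Big)\Big\}.$$

By Lemma 1, the exponent in (a) with $P=P_2$ is optimal up to a factor $1+o(1)$ as $r\to\infty$, uniformly in $\kappa$. For $\kappa\ge4$ and $\varepsilon\le1/2$, the time that (b) needs to reach accuracy $\varepsilon$ is optimal up to an absolute constant.

*Proof.* (a) Start at time $1$ with $x=\xi$, and run consecutive epochs $k=1,2,\dots$. In epoch $k$, apply Lemma 4 with $R=k$ to become ready at $x$. Then run Lemma 3 with ITEM for $k^2$ steps, and replace $x$ by the result. The output is always the current $x$.

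Epoch $k$ lasts $k^2+O(k)$ steps. Since $\nabla f$ is $L$-Lipschitz, the epochs $k<r$ increase the error by a finite factor that does not depend on $f$, $d$ or $\xi$. Each epoch $k\ge r$ multiplies the error by at most $\sqrt\kappa\,\rho^{k^2/P(r)-2}$. The product of these factors up to time $\tau$ is $\rho^{\tau/P(r)-o(\tau)}$.

(b) Put $y(\tau)=\xi$ for $\tau<6$. For $R=1,6,36,\dots$, run one epoch on $[R,6R)$ as follows.

Apply Lemma 4 with $t_1=R$, so that the method is ready at $\xi$ at time $5R$. Then run Lemma 3 with the schedule for $P_1$. For each block, put

$$s=\Big\lfloor\frac{\lfloor R/(3F)\rfloor}{12\sqrt\kappa}\Big\rfloor .$$

If $s\ge2$, assign to the block the reference method of Lemma 5. Otherwise, assign the method that stops at $x_0=\xi$. In place of the output of Lemma 3, use

$$y(\tau)=\xi-\tfrac1L\,m(6R),\qquad 6R\le\tau<36R.$$

Fix such a $\tau$. Recall that the gradient step $\xi-\nabla f(\xi)/L$ does not increase the distance to $z_\star$. There are three cases.

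*Case $r\le R$.* By (3), the reference method stops before time $6R$. Lemmas 3 and 5 give $\gamma(r,\tau)\le\min\{1,3e^{-s}\}$. Since $F\le8r$ and $R>\tau/36$,

$$s\ge\frac{\tau}{10368\,r\sqrt\kappa}-\frac{13}{12}.$$

The claim follows from $3e^{13/12}<9$.

*Case $R<r\le3R$.* The measurements vanish up to time $R$, so the repeated queries all equal $\xi$. The jump at time $r$ is read neither by the seeds nor by Lemma 3. All registers remain zero, and $m(6R)=\nabla f(\xi)$.

*Case $r>3R$.* Here $6R-r<r$, and all queries before time $r$ equal $\xi$. Hence $m(6R)$ is $\nabla f(\xi)$ or $0$.

In the last two cases $\gamma(r,\tau)\le1$. This is the claimed bound, because $\tau<36r$. ∎

The constructions rely on exact cancellation. For bounded delays, restarts make them tolerate measurement errors.

**Corollary 2.** For $R\in\mathbb N$ and $\epsilon\in(0,1)$, there are a linear method and a constant $C=C(\mu,L,R,\epsilon)$ with the following property. If $r\le R$ and each measurement is perturbed by a vector of norm at most $\eta$, then

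$$\|y(\tau)-z_\star\|\le C\rho^{(1-\epsilon)\tau/P(r)}\|\xi-z_\star\|+C\eta.$$

*Proof.* Use the epochs of Theorem 2(a), with fixed $R$ and a fixed run length $T$. The seeds of Lemma 4 then have errors of at most $6\eta$, and all registers are discarded after each epoch. An epoch consists of finitely many Lipschitz operations, so

$$\|x^+-z_\star\|\le\sqrt\kappa\,\rho^{T/P(r)-2}\|x-z_\star\|+C'\eta,$$

with $C'$ independent of the epoch. Each epoch lasts $T+O(R)$ steps. Choose $T$ large and iterate. ∎

## V. A LOWER BOUND FOR PERIODIC METHODS

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\kappa\ge(Cp)^2$, and suppose a $p$-periodic method has $\gamma(r,\tau)\to0$ as $\tau\to\infty$ for every $r\le R$. Then

$$\varrho(r)\ge\exp\Big(-\frac{Cp}{R\sqrt\kappa}\Big)\qquad\text{for every }r\le R.$$

For $p=1$, every delay is served at the speed of the largest one, up to a constant, as in Example 1. In the range of the theorem, $\varrho(1)\le\exp(-\Omega(1/\sqrt\kappa))$ forces $p=\Omega(R)$, which matches Corollary 1.

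The proof uses the conformal map of gain-margin optimization, which is applied to delay-free algorithms in [11].

*Proof.* Put $\sigma=\kappa^{-1/2}$, and assume $p\sigma\le10^{-6}$. If $r>R/2$ or $R<4p$, Lemma 1 suffices, since $\log(1/\rho)\le2\sigma$.

Otherwise, let $\bar n=\lfloor R/(2p)\rfloor$. Then $\bar n\ge\max\{2,R/(4p)\}$, and the method converges at all delays $r+np$ with $0\le n\le\bar n$. We may assume that $\theta:=-p\log\varrho(r)$ is positive.

*Step 1: the closed-loop poles.* Take $f(z)=\lambda z^2/2$ with $\lambda\in[\mu,L]$, and $\xi=1$. Group the signals into vectors of length $p$, and let $\zeta$ mark a delay of one period. The method becomes a pair of rational $p\times p$ matrices $K(\zeta)$, $H(\zeta)$. They are analytic at $0$, and $K(0)$ is lower triangular. The unit delay becomes a polynomial matrix $S(\zeta)$, with $S^p=\zeta I$ and $S(0)$ strictly lower triangular.

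At delay $r+np$, we obtain

$$\sum_{k\ge0}y(kp)\zeta^k=\frac{\Phi(\zeta,\lambda\zeta^n)}{1-\zeta},\qquad \Phi(\zeta,\lambda)=1+\lambda\,e_1^\top HS^r(I-\lambda KS^r)^{-1}(1,\dots,1)^\top. \tag{6}$$

Write $\Phi=Q/D$ with coprime polynomials in two variables. Let $\chi(\zeta)$ be a common denominator of $K$ and $H$ with $\chi(0)\ne0$. Then $D$ divides $\chi^{p+1}\det(I-\lambda KS^r)$. Hence $q:=\deg_\lambda D\le p$. Also, $D(0,\lambda)$ is a nonzero constant, because $K(0)S(0)^r$ is nilpotent.

The series (6) converges in the disk $\Omega_n$, where $\Omega_0=\{|\zeta|<e^\theta\}$ and $\Omega_n=\{|\zeta|<1\}$ for $1\le n\le\bar n$. The polynomials $Q$ and $D$ have finitely many common zeros, none with $\zeta=0$. Therefore

$$D(\zeta,\lambda\zeta^n)\ne0\qquad\text{for all }\zeta\in\Omega_n \tag{7}$$

holds for all but finitely many $\lambda\in[\mu,L]$. By Hurwitz's theorem, it holds for all $\lambda\in[\mu,L]$.

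For $n=0$, the series is analytic at $\zeta=1$, so $Q(1,\cdot)\equiv0$. Since $\Phi(\zeta,0)=1$, this gives $D(1,0)=0$.

*Step 2: functions with positive real part.* Let $\lambda_1(\zeta),\dots,\lambda_q(\zeta)$ be the roots of $D(\zeta,\cdot)$, with roots at $\infty$ if the degree drops. Define

$$\varphi(\lambda)=\sigma\sqrt{\frac{L-\lambda}{\mu-\lambda}},\qquad \psi(\lambda)=\min\big\{1,\sqrt{\mu/|\lambda|}\big\}.$$

On the Riemann sphere minus $[\mu,L]$, the function $\varphi$ is holomorphic and has positive real part. It satisfies $\varphi(0)=1$ and $\varphi(\infty)=\sigma$.

Let $V_n(\zeta)$ be the sum of $\varphi$ over the $q$ roots of $\lambda\mapsto D(\zeta,\lambda\zeta^n)$. For $\zeta\ne0$,

$$V_n(\zeta)=\sum_{j=1}^q\varphi\big(\lambda_j(\zeta)/\zeta^n\big).$$

By (7), these roots avoid $[\mu,L]$. As a symmetric sum over them, $V_n$ is holomorphic on $\Omega_n$. It has positive real part, and Step 1 gives

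$$V_n(0)=q\sigma,\qquad \operatorname{Re}V_0(1)\ge1.$$

We need two estimates. With $\omega=e^{-1-\mathrm i}$, they are

$$|\varphi(\lambda)|\le2\big(\sigma+\psi(\lambda)\big)\qquad\text{if }|\lambda|\ge2\mu, \tag{8}$$

$$\psi(\lambda)\le25\operatorname{Re}\big[\varphi(\lambda/\omega)+\varphi(\lambda/\omega^2)\big], \tag{9}$$

wherever $\varphi$ is defined. The first follows from $|\mu-\lambda|\ge|\lambda|/2$.

For the second, one of the points $\lambda/\omega$ and $\lambda/\omega^2$, call it $w$, has $|\arg w|\ge1/2$. (The cases $\lambda=0,\infty$ are immediate.) The quotient $(L-w)/(\mu-w)$ then has argument at most $\pi-1/2$ in absolute value, so $\operatorname{Re}\varphi(w)\ge\sin(1/4)|\varphi(w)|$. Moreover, $|L-w|\ge L\sin(1/2)$ and $|\mu-w|\le2\max\{\mu,|w|\}$. Thus $\operatorname{Re}\varphi(w)\ge\psi(w)/9\ge\psi(\lambda)/(9e)$.

*Step 3: induction over scales.* Put $\zeta_n=e^{-(1+\mathrm i)/n}$ and $A_n=\sum_j\psi(\lambda_j(\zeta_n))$. We claim that

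$$A_n\le16000\,p\sigma\qquad\text{for }n\in\{1,20,20^2,\dots\}\text{ with }2n\le\bar n. \tag{10}$$

Since $\zeta_n^n=\omega$, estimate (9) gives $A_n\le25\operatorname{Re}(V_n+V_{2n})(\zeta_n)$. For $n=1$, Harnack's inequality in the unit disk yields $A_1\le150p\sigma$.

For the induction step, we use Harnack's inequality for a positive harmonic function $u$ on the right half-plane, in the form

$$u(x)\le\frac{|x+\overline{x'}|^2}{\operatorname{Re}x\,\operatorname{Re}x'}\;u(x'). \tag{11}$$

Apply it to $u(x)=\operatorname{Re}(V_n+V_{2n})(e^{-x})$ with $x=(1+\mathrm i)/n$ and $x'=20x$. The factor in (11) is at most $80$.

By the induction hypothesis, $A_{n/20}\le1/2$, so all roots at $\zeta_{n/20}$ have modulus at least $4\mu$. Also, $|\zeta_{n/20}|^n=e^{-20}$. Hence (8) gives $u(x')\le4(p\sigma+e^{-10}A_{n/20})$. Therefore

$$A_n\le8000\big(p\sigma+e^{-10}A_{n/20}\big)\le8000\,p\sigma+\tfrac12A_{n/20},$$

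which proves (10).

*Step 4: conclusion.* Take the largest $n$ allowed in (10). Then $n>\bar n/40\ge R/(160p)$. By (8) and (10), $\operatorname{Re}V_0(\zeta_n)\le32002\,p\sigma$.

Put $\theta'=\min\{\theta,1/n\}$. Apply (11) to $u(x)=\operatorname{Re}V_0(e^{\theta'-x})$, with $x=\theta'$ and $x'=\theta'+(1+\mathrm i)/n$. This yields

$$1\le\operatorname{Re}V_0(1)\le\frac{10}{n\theta'}\cdot32002\,p\sigma .$$

Thus $\theta'\le4\cdot10^5p\sigma/n<1/n$, so $\theta=\theta'$. It follows that $-\log\varrho(r)=\theta/p\le10^8p\sigma/R$. ∎

## VI. CONCLUSION

Within the linear time-varying class of [1], knowledge of a constant delay is almost unnecessary. One method attains the optimal rate up to a polylogarithmic addition to the delay. Another attains the optimal complexity up to a constant factor, with no transient growth of its output. For large condition numbers, finite-dimensional methods with a short period cannot adapt in this way.

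Several questions remain open. We do not know the smallest possible value of $P(r)-r$, or whether one method can satisfy both parts of Theorem 2. Our constants are large and have not been optimized. The transients in Theorem 2(a) and the noise gain in Corollary 2 can be very large, and the bound in Theorem 2(b) does not cover the query points.

## APPENDIX

### A. Proof of Lemma 2 for $P_2$

For $k\ge0$, let $M_k$ be the least power of two that is at least $10(k+4)^{7/3}$. Then

$$\sum_{k\ge0}\frac{4(k+4)}{M_k}\le\frac25\int_3^\infty x^{-4/3}\,dx<1.$$

As in Kraft's construction of prefix codes, we can greedily give each $k$ a set of $4(k+4)$ residue classes modulo $M_k$, with all classes disjoint.

Fix $k$, and write $M=M_k$ and $F=M^3$. Partition the delays in $[2^k,2^{k+1})$ into blocks according to $\ell=\lfloor r/F\rfloor$, with $r_0=\ell F$. Put $d_\ell=\ell+4$. The indices $\ell$ form either $\{0\}$ or an interval $[n,2n)$, so $\sum_\ell1/d_\ell\le1$.

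Let $U_0=2^{2k+7}$, which is at least $2d_\ell(d_\ell+1)$. Choose independent uniform offsets $a_\ell\in[0,d_\ell)$. Block $\ell$ *selects* the integer $u\ge0$ if $\bar u=u\bmod U_0$ satisfies

$$\bar u\equiv a_\ell\pmod{d_\ell},\qquad \bar u\ge d_\ell.$$

A given $u$ is selected by at least $2k+9$ blocks with probability at most

$$\frac{\big(\sum_\ell1/d_\ell\big)^{2k+9}}{(2k+9)!}\le2^{-2k-8}.$$

A union bound over the $U_0$ values of $\bar u$ gives offsets for which every $u$ is selected by at most $2k+8$ blocks.

Reserve half of the residue classes for even $u$ and half for odd $u$. Give the blocks that select $u$ distinct residues $\nu\in[0,M)$ from the appropriate half, and start their windows at $T=uF+\nu$. Each such window lies in $[uF,(u+2)F)$ and in its residue class, so all windows are disjoint. The selections of block $\ell$ start no earlier than $d_\ell$ and are at least $d_\ell$ apart. This implies (2).

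In $[0,U)$, the number of selections of block $\ell$ is at least

$$\frac U{d_\ell}-2\Big(\frac U{U_0}+1\Big)\ge\frac U{d_\ell+1}-2.$$

Taking $U=\max\{0,\lfloor t/F\rfloor-1\}$ gives $N(r,t)\ge t/(r+5F)-3$. Finally, $5F\le40000(k+4)^7$ and $k\le\log_2r$. ∎

### B. Proof of Lemma 5

We use two reference methods for $L$-smooth convex functions. Each makes $n$ gradient evaluations from a starting point $x$ and returns a point $x^+$.

- Nesterov's fast gradient method satisfies $f(x^+)-f(z_\star)\le2L\|x-z_\star\|^2/(n+1)^2$ [12, Theorem 4.4].
- OGM-G satisfies $\|\nabla f(x^+)\|^2\le4L\,(f(x)-f(z_\star))/(n+1)^2$ [13].

On $\mathcal S_{\mu,L}$, the first method with $n=\lceil6\sqrt\kappa\rceil-1$ multiplies the distance to $z_\star$ by at most $1/3$. Following [14], one can also run the two methods in succession. With $n=\lceil3\sqrt\kappa\rceil-1$, this multiplies the gradient norm by at most $\sqrt8/9$, because $\|x-z_\star\|\le\|\nabla f(x)\|/\mu$. Each of these two routines uses fewer than $6\sqrt\kappa$ gradients and contracts by a factor below $1/e$.

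Put $D=\|x_0-z_\star\|$. Repeat the first routine $s$ times to obtain a point $\bar x$ with $\|\bar x-z_\star\|\le e^{-s}D$. Define

$$\tilde f(z)=f(z)-L\langle x_0-\bar x,\,z\rangle\in\mathcal S_{\mu,L}.$$

The vector $x_0-\bar x$ is a fixed linear combination of earlier gradients. A reference method applied to $\tilde f$ therefore continues a reference method for $f$. Moreover,

$$\tfrac1L\|\nabla\tilde f(x_0)\|=\big\|\bar x-\big(x_0-\tfrac1L\nabla f(x_0)\big)\big\|\le2D.$$

Repeat the second routine $s$ times on $\tilde f$, starting from $x_0$, and stop at its result $x_N$. Then $N\le12s\sqrt\kappa$ and $\|\nabla\tilde f(x_N)\|\le2Le^{-s}D$. The claim follows from

$$x_0-\tfrac1L\nabla f(x_N)=\bar x-\tfrac1L\nabla\tilde f(x_N).\qquad∎$$

## REFERENCES

[1] A. Abdelsamed, D. Gramlich, C. Ebenbauer and C. W. Scherer, "Synthesis of the transient behaviour of optimization algorithms for strongly convex objective functions," arXiv:2610.23206, 2026.

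[2] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023; arXiv:2101.09741.

[3] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022; arXiv:2101.09740.

[4] B. Van Scoy, R. A. Freeman and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018.

[5] Y. Arjevani, O. Shamir and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *Proc. Algorithmic Learning Theory*, 2020.

[6] C. W. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, vol. 59, no. 6, 2021.

[7] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

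[8] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, 2007.

[9] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, 1985.

[10] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, no. 8, 2005.

[11] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[12] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

[13] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

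[14] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, no. 4, 2021.
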